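# Globally Fair Multicommodity Flows: The Price of Having Several Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional multicommodity flow is globally α-fair if it is within a factor α of the optimum simultaneously for all symmetric, concave, non-decreasing utility functions that vanish at zero. With one source, α = 1 is achievable. Goel and Meyerson showed that α = O(log n) is achievable on n nodes. We ask how α grows with the number τ of *sources* when the network, its edge capacities and the number of commodities are unrestricted. The answer depends on whether edges have directions:

1. In undirected networks, the worst-case factor lies between ln τ − 1 and ln τ + 9.
2. In directed networks, the worst-case factor (a supremum) is exactly τ.

In terms of the number k of commodities alone, the two factors are Θ(log k) and k.

Our main tool applies to any compact, convex, downward closed set of allocations. If each user may be replaced by copies that share its allocation, then the worst-case fairness factor equals the largest ratio between the Lovász extension of the set's rank function and its support function. We also prove a simultaneous max-flow min-cut theorem for undirected networks. A single flow is within a factor $2(1+\frac12+\dots+\frac1\tau)$ of the sparsest cut bound, of the minimum multicut, and of a cut bound for every prefix sum in between.

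**Keywords:** fairness, majorization, multicommodity flow, polymatroids, max-flow min-cut theorems, linear programming

## 1 Introduction

**Fair flows:** Suppose $k$ commodities share a network with positive edge capacities $c_e$. Commodity $i$ travels from $s_i$ to $t_i \ne s_i$ and may be split among any number of paths. We assume that at least one such path exists, and we allow different commodities to have the same end points. A vector $x \ge 0$ is feasible if $x_i$ units of each commodity $i$ can be shipped at the same time.

Let $P_j(x)$ be the sum of the $j$ smallest coordinates of $x$, and let $P_j^*$ be its maximum over feasible vectors. Thus $P_1^*$ is the value of the maximum concurrent flow with unit demands, and $P_k^*$ is the maximum throughput.

**Definition 1** *A feasible vector $x$ is* globally α-fair *if $\alpha P_j(x) \ge P_j^*$ for all $j$. The smallest α for which such a vector exists is denoted $\alpha^*$.*

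Goel and Meyerson [10] call a utility function $U$ *canonical* if it is symmetric, concave and non-decreasing, with $U(0)=0$. They prove that $x$ is α-fair exactly when $U(x) \ge U(y)/\alpha$ for every feasible $y$ and every canonical $U$. They also compute an $\alpha^*$-fair flow by linear programming. The quality of this flow therefore depends only on how large $\alpha^*$ can be.

**The number of sources:** If all commodities leave the same node, the feasible vectors form a polymatroid [21] and $\alpha^*=1$, however large the network. In general, $\alpha^*=O(\log n)$ on $n$ nodes [10, Theorem 3.8]. The second bound does not see the first, since it depends on the whole network as soon as a second source appears. What does each additional source cost?

**Definition 2** *The* source number *τ of a directed instance is the number of distinct nodes among $s_1,\dots,s_k$. The source number of an undirected instance is the size of a smallest node set containing an end point of every commodity.*

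Clearly $\tau \le \min\{k,n\}$. Giving each source a $1/\tau$ share of every edge shows that $\alpha^*\le\tau$. To our knowledge, no better bound in terms of τ or $k$ alone was known. The difficulty is that commodities may ship amounts of vastly different magnitudes, and the usual averaging argument pays for each magnitude separately.

**Our results:** We show that this payment is unavoidable in directed networks and almost entirely avoidable in undirected ones. Write $H_\tau=1+\frac12+\dots+\frac1\tau$.

1. **A formula for general allocation problems:** In section 2 we attach a number κ to every compact, convex, downward closed set of allocations. We prove that $\alpha^*\le\kappa$, and that κ is the supremum of $\alpha^*$ when users may be split into copies. Polymatroids are exactly the sets with $\kappa=1$.

2. **Existence:** In section 3 we bound κ for flows. The table gives the worst case of $\alpha^*$ when only the indicated parameter is bounded.

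   | Parameter | Undirected | Directed |
   |---|---|---|
   | τ sources | $\ln\tau\pm O(1)$ | $\tau$ |
   | $k$ commodities | $\Theta(\log k)$ | $k$ |
   | $n$ nodes | $\ln n\pm O(1)$ | between $\ln n$ and $\ln n+\ln\ln n+O(1)$ |

   The lower bounds in the last row use commodities with common end points. All the upper bounds are achieved in polynomial time by the linear program of [10].

3. **Connections to cuts:** In an undirected network, one flow is $2H_\tau$-fair even against all vectors that merely satisfy the cut condition (section 4). The same flow witnesses logarithmic flow-cut gaps for both sparsest cut (with unit demands) and multicut. Given a set of τ sources, such a flow can be found in polynomial time, losing a further factor $1+\epsilon$.

**Related Work:** Megiddo [21] studied lexicographically optimal single-source flows, and Fujishige [8] extended his results to polymatroids. The majorization property of these solutions appears in Dutta and Ray [5] and Tamir [24]. Schoot Uiterkamp [23] proved a converse: base polyhedra are the only compact convex sets having a least majorized element under all scalings and shifts. Section 2 is a quantitative result of the same kind, with copying in place of scaling and shifting.

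Approximate fairness in routing was studied by Kleinberg, Rabani and Tardos [16], Goel, Meyerson and Plotkin [11], and Kumar and Kleinberg [17]. Besides the $O(\log n)$ bound, [10] gives a bound logarithmic in $P_k^*/(kP_1^*)$. Cho and Goel [4] give a distributed algorithm, also for multi-path routing. Its guarantee is logarithmic in the number of flows, the number of edges and the capacity ratio. None of these quantities is bounded in terms of τ.

Logarithmic flow-cut gaps for a single objective are due to Leighton and Rao [18], Linial, London and Rabinovich [19], Aumann and Rabani [1], and Garg, Vazirani and Yannakakis [9]. Günlük [13] replaced $k$ by the parameter that we call τ. These theorems produce a different flow for each objective. In directed networks the multicut gap can approach $k$ [22], which parallels our directed bound, although ours compares flows with flows.

We borrow several ideas. Lemma 3.2 uses Gonzalez's farthest-first ordering [12]. It also uses two familiar devices: ignoring lengths far below the current scale [2], and representing all relevant scales of a finite metric by linearly many balls [14]. Section 4 uses the random partition of Calinescu, Karloff and Rabani [3], summed over scales as in Fakcharoenphol, Rao and Talwar [7]. Nested intervals on a path, used in section 3.3, are a standard source of bad examples; see [15] for a recent use.

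## 2 Approximate Majorization and Prices

A *region* is a compact, convex, downward closed set $K\subseteq\mathbb R^k_{\ge0}$ that contains a strictly positive vector. Definition 1 applies to any region. Write $x(A)=\sum_{i\in A}x_i$ and $[j]=\{1,\dots,j\}$. For a set $A$ of users and a price vector $\pi\ge0$, define

$$r(A)=\max_{x\in K}x(A),\qquad h(\pi)=\max_{x\in K}\pi\cdot x,\qquad A_\theta=\{i:\pi_i\ge\theta\}.$$

The Lovász extension [20] of the rank function $r$ is

$$\hat r(\pi)=\int_0^\infty r(A_\theta)\,d\theta .$$

Since $\pi\cdot x=\int_0^\infty x(A_\theta)\,d\theta$, we have $h\le\hat r$. The difference is that $\hat r$ may use a different allocation for each threshold θ.

**Definition 3** *The* threshold gap *of $K$ is $\kappa(K)=\max \hat r(\pi)/h(\pi)$, over all non-zero $\pi\ge0$.*

The maximum exists by continuity and homogeneity. We first determine when a sequence of targets for the prefix sums can be met. The polyhedron in the proof is the one used for the minimization oracle in [10, section 3.2].

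**Lemma 2.1** *Let $T_0=0,T_1,\dots,T_k$ be a non-negative convex sequence and let $\alpha>0$. There is an $x\in K$ with $\alpha P_j(x)\ge T_j$ for all $j$ iff*

$$\int_0^\infty T_{|A_\theta|}\,d\theta\le\alpha\,h(\pi)\quad\text{for all }\pi\ge0. \tag{1}$$

**Proof:** If $x$ exists, then $T_{|A_\theta|}\le\alpha x(A_\theta)$, and integrating gives (1).

Conversely, let $Q=\{z\in\mathbb R^k: z(A)\ge T_{|A|}\text{ for all }A\}$. We must show that $\alpha K$ meets $Q$. If it does not, then some π satisfies $\alpha h(\pi)<\pi\cdot z$ for all $z\in Q$. As $Q$ is upward closed, $\pi\ge0$.

Number the users so that $\pi_1\ge\dots\ge\pi_k$, and put $\pi_{k+1}=0$. The numbers $v_j=T_j-T_{j-1}$ are non-decreasing, so $v\in Q$. But

$$\pi\cdot v=\sum_j(\pi_j-\pi_{j+1})T_j=\int_0^\infty T_{|A_\theta|}\,d\theta,$$

which contradicts (1). ■

For any $x$, the sequence $P_0(x)=0,P_1(x),\dots,P_k(x)$ is convex. Hence so is $P_j^*$, and the lemma applies to these targets.

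Given positive integers $m=(m_1,\dots,m_k)$, let $K^m$ be the region in which user $i$ is replaced by $m_i$ copies. A non-negative vector lies in $K^m$ if the totals received by the $k$ groups of copies form a vector of $K$. For flows, this just repeats commodities, and τ does not change.

**Theorem 2.2** *For every region, $\alpha^*(K)\le\kappa(K)$. Moreover, $\sup_m\alpha^*(K^m)=\kappa(K)$.*

**Proof:** Every $x\in K$ has $P_{|A|}(x)\le x(A)$, so $P^*_{|A|}\le r(A)$. Thus (1) holds with $T=P^*$ and $\alpha=\kappa(K)$, which proves the first claim.

Given prices on the copies, assign to each original user the largest price of its copies. This preserves both $h$ and $\hat r$. Therefore $\alpha^*(K^m)\le\kappa(K^m)\le\kappa(K)$.

For the reverse inequality, let π attain $\kappa(K)$, with $\pi_1\ge\dots\ge\pi_k$ and $\pi_{k+1}=0$. Take $m_i=N^{k-i}$ for a large integer $N$, and let $B$ bound all coordinates in $K$. Fix $j$ and let $J=m_1+\dots+m_j$.

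Choose a vector of $K$ supported on $[j]$ with total $r([j])$, and divide each coordinate equally among its copies. Every copy receives at most $B/N^{k-j}$. The $J$-th prefix omits at most $kN^{k-j-1}$ coordinates, so in $K^m$ we have

$$P_J^*\ge r([j])-kB/N .$$

Now let $x$ be α-fair in $K^m$, with group totals $X\in K$. Then $\alpha X([j])\ge\alpha P_J(x)\ge r([j])-kB/N$. Multiplying by $\pi_j-\pi_{j+1}$ and summing over $j$ gives

$$\alpha h(\pi)\ge\alpha\,\pi\cdot X\ge\hat r(\pi)-\pi_1kB/N .$$

Let $N\to\infty$. ■

**Corollary 2.3** *Every $K^m$ has a 1-fair vector iff $K$ is a polymatroid.*

**Proof:** The first condition says that $\hat r=h$. For polymatroids this identity is Edmonds' greedy theorem [6]. Conversely, if $\hat r=h$, then

$$r(A\cup B)+r(A\cap B)=h(1_A+1_B)\le r(A)+r(B),$$

so $r$ is submodular. The polymatroid of $r$ and the region $K$ are then downward closed sets with the same support function on $\pi\ge 0$, so they coincide. ■

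## 3 Fair Multicommodity Flows

### 3.1 From prices to lengths

From now on $K$ is the set of feasible flow vectors. Given edge lengths $\ell\ge0$, let $d$ denote shortest path distance. Linear programming duality gives

$$h(\pi)=\min\Big\{\sum_e c_e\ell_e:\ \ell\ge 0,\ d(s_i,t_i)\ge\pi_i\text{ for all }i\Big\}. \tag{2}$$

**Lemma 3.1** *Suppose that for every $\ell\ge0$ there are lengths $\ell^\theta\ge0$, depending measurably on $\theta>0$, such that*

*(a) if $d(s_i,t_i)\ge\theta$, then every path from $s_i$ to $t_i$ has $\ell^\theta$-length at least 1, and*

*(b) $\int_0^\infty\ell^\theta_e\,d\theta\le\beta\,\ell_e$ for every edge $e$.*

*Then $\kappa\le\beta$.*

**Proof:** Given π, let ℓ attain (2). By (a), $r(A_\theta)\le\sum_ec_e\ell_e^\theta$. Integrating and using (b) gives $\hat r(\pi)\le\beta h(\pi)$. ■

### 3.2 An upper bound for undirected networks

The choice $\ell^\theta=\ell/\theta$ satisfies (a), but its integral diverges. We will instead switch on each point of the network for a range of scales of logarithmic length $\ln\tau+O(1)$. Paths then lose some length at each scale, and the remaining points must make up for it. The key fact is that these losses are bounded by a constant *in total over all scales*.

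**Lemma 3.2** *In an undirected instance with source number τ, the hypothesis of lemma 3.1 holds with $\beta=\ln\tau+9$.*

**Proof:** Let $S$ be a set of τ nodes meeting every commodity, and name the end points so that each $s_i\in S$. We may treat components separately, so assume the network is connected. Contract the edges of length zero, giving them $\ell^\theta_e=0$. View every other edge as a line segment of length $\ell_e$, and extend $d$ to all points of these segments.

**The construction.** Order the distinct points of $S$ as $z_1,\dots,z_q$, where $q\le\tau$, so that each $z_j$ is farthest from $\{z_1,\dots,z_{j-1}\}$. Call this distance $R_j$, so that $R_2\ge\dots\ge R_q>0$. For $j\ge2$, let $B_j$ be the closed ball of radius $19R_j$ around $z_j$. For a point $p$, define

$$u(p)=d(p,S),\qquad g(p)=\min\{R_j:\ p\in B_j\},$$

with $g(p)=\infty$ if no ball contains $p$. Put

$$M=76\tau,\qquad \Lambda(\theta)=38\sum_{j\ge2:\ MR_j<\theta}R_j .$$

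Note that $\Lambda(\theta)\le38\tau\theta/M=\theta/2$. Define the density

$$f_\theta(p)=\frac{2}{\theta}\,\mathbf 1\big[u(p)\le\theta\le4u(p)\big]+\frac{1}{\theta-\Lambda(\theta)}\,\mathbf 1\big[\tfrac23g(p)\le\theta\le Mg(p)\big],$$

and let $\ell^\theta_e$ be the integral of $f_\theta$ along $e$.

**Property (b).** Fix $p$. The first term of $f_\theta(p)$ has integral at most $2\ln4$ over θ. For the second term, $\Lambda(\theta)\le\theta/2$ gives

$$\frac1{\theta-\Lambda(\theta)}\le\frac1\theta+\frac{2\Lambda(\theta)}{\theta^2},$$

and

$$\int_0^\infty\frac{2\Lambda(\theta)}{\theta^2}\,d\theta=\sum_{j\ge2}\frac{76R_j}{MR_j}\le1 .$$

Hence

$$\int_0^\infty f_\theta(p)\,d\theta\le2\ln4+\ln(3M/2)+1=\ln\tau+2\ln4+\ln114+1<\ln\tau+9 .$$

Integrating along $e$ gives (b).

**Property (a).** Consider a path from $s\in S$ to a node at distance at least θ from $s$, and write $D(p)=d(s,p)$. Along the path, $D$ is 1-Lipschitz and takes every value in $[0,\theta]$. So for any measurable $I\subseteq[0,\theta]$, the part of the path on which $D\in I$ has length at least $|I|$. There are two cases.

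*Case 1: no $s'\in S$ satisfies $\theta/4<d(s,s')<5\theta/4$.* Take $I=[\theta/2,\theta]$. A point $p$ with $D(p)\in I$ is within θ of $s$, and by the triangle inequality it is at least $\theta/4$ from every point of $S$. Thus $u(p)\le\theta\le4u(p)$, and $f_\theta(p)\ge2/\theta$. The path has $\ell^\theta$-length at least $|I|\cdot2/\theta=1$.

*Case 2: such an $s'$ exists.* The set $Z=\{z_1\}\cup\{z_j:R_j>\theta/8\}$ is an initial segment of our ordering, and every point of $S$ is within $\theta/8$ of $Z$. Choose points of $Z$ within $\theta/8$ of $s$ and of $s'$ respectively. They are distinct, and they are less than $3\theta/2$ apart. The later of the two, say $z_j$, therefore satisfies

$$\theta/8<R_j<3\theta/2,\qquad d(s,z_j)\le11\theta/8 .$$

Every $p$ with $D(p)\le\theta$ has $d(p,z_j)\le19\theta/8<19R_j$. So $p\in B_j$, and $\frac23g(p)<\theta$.

Obtain $I$ from $[0,\theta]$ by removing the values taken by $D$ on the balls $B_i$ with $MR_i<\theta$. The values on $B_i$ lie in an interval of length $38R_i$, so $|I|\ge\theta-\Lambda(\theta)$. A point $p$ with $D(p)\in I$ belongs to none of these balls, and hence $\theta\le Mg(p)$. Thus $f_\theta(p)\ge1/(\theta-\Lambda(\theta))$ at all such points, and the path again has $\ell^\theta$-length at least 1. ■

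Lemmas 3.1 and 3.2 and theorem 2.2 now give the upper bound.

**Theorem 3.3** *Every undirected instance with source number τ has a globally $(\ln\tau+9)$-fair flow.*

### 3.3 Lower bounds for undirected networks

**Theorem 3.4** *For every $\tau\ge2$, there is an undirected instance on $\tau+1$ nodes, with source number at most τ, for which $\alpha^*>\ln\tau-1$.*

**Proof:** Take a cycle with $n=\tau+1$ nodes and unit capacities, and let $q=\lfloor n/2\rfloor$. For each node $v$ and each $a\in[q]$, create a commodity from $v$ to $v+a \pmod n$ with price $a$. Any τ nodes meet every commodity.

Unit lengths in (2) show that $h(\pi)\le n$. The $n$ commodities of price $a$ can each ship $1/a$ clockwise, so $r(A_\theta)\ge n/a$ for $a-1<\theta\le a$. Therefore

$$\kappa\ge H_q>\ln(q+1)>\ln\tau-1 .$$

By theorem 2.2, repeating the commodities suitably gives the required instance. ■

Repeated commodities can be given distinct end points by attaching a new leaf of large capacity to the non-source end of each. This changes neither $K$ nor the bound on τ, though it adds nodes.

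The instance above has very many commodities. The next one has few.

**Theorem 3.5** *For every $L\ge1$, there is an instance on a path with $k=(L+1)2^L$ commodities and $\alpha^*\ge(L+2)/4$.*

**Proof:** Take a path with $2^L$ edges of unit capacity. For each level $a=0,\dots,L$, cut the path into $2^a$ equal intervals, and join the ends of each interval by $2^{L-a}$ commodities of price $2^{-a}$. Each level has $2^L$ commodities. Giving every edge length $2^{-L}$ shows that $h(\pi)\le1$.

Fix $a$. Give $2^{a-L-1}$ to each commodity of level at least $a$, and nothing to the others. Each edge carries $\sum_{b\ge a}2^{a-b-1}<1$, so this is feasible. It shows that $P^*_{(a+1)2^L}\ge2^{a-1}$. Lemma 2.1 gives

$$\alpha^*\ge\sum_{a=0}^{L-1}2^{-a-1}\,2^{a-1}+2^{-L}\,2^{L-1}=\frac{L+2}{4}. \qquad ■$$

Since $\tau\le k$, the worst case for $k$ commodities is $\Theta(\log k)$.

### 3.4 Directed networks

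With directions, a small commodity can be forced through every one of the many paths used by a large commodity. This can be repeated at as many magnitudes as there are sources.

**Theorem 3.6** *Every directed instance with source number τ has $\alpha^*\le\kappa\le\tau$. For every τ and every integer $N\ge2$, there is an acyclic network with unit capacities and τ commodities for which $\alpha^*\ge(1-1/N)^2\tau$.*

**Proof:** Group the commodities by source, and let $\pi^b$ be the restriction of π to group $b$. The feasible vectors supported on one group form a polymatroid [21], so $\hat r(\pi^b)=h(\pi^b)\le h(\pi)$. Since $r$ is subadditive, $\hat r(\pi)\le\sum_b\hat r(\pi^b)\le\tau h(\pi)$.

For the lower bound, let $W=N^{\tau-1}$ and take a directed path

$$u_1\to v_1\to u_2\to v_2\to\dots\to u_W\to v_W .$$

Call the arcs $u_b\to v_b$ *main* arcs. For $a\in[\tau]$, divide the main arcs into $f_a=N^{a-1}$ consecutive blocks of equal size. Add a new node $s_a$ with an arc to the first node of each block, and a new node $t_a$ with an arc from the last node of each block.

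Commodity $a$ can ship $f_a$ units on its own, one through each block. By convexity, every $x\ge0$ with $\sum_ax_a/f_a\le1$ is feasible. In particular, we may give $(1-1/N)f_j$ to each commodity $a\ge j$, so

$$P_j^*\ge(1-1/N)f_j .$$

No arc enters a source or leaves a sink. Hence every path of commodity $a$ traverses a whole block, that is, at least $W/f_a$ main arcs. Set $\pi_a=1/f_a$ and $\pi_{\tau+1}=0$. Giving main arcs length $1/W$ and all other arcs length zero shows that $h(\pi)\le1$. Lemma 2.1 gives

$$\alpha^*\ge\sum_{j=1}^\tau(\pi_j-\pi_{j+1})P_j^*\ge(1-1/N)^2\tau. \qquad ■$$

This network has exponentially many nodes, as the $O(\log n)$ bound of [10] requires. Our method also determines the leading constant in that bound.

**Theorem 3.7** *Every directed instance on $n\ge4$ nodes has $\alpha^*\le\ln n+\ln\ln n+O(1)$. Some instance on a directed cycle with $n$ nodes has $\alpha^*>\ln n$.*

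**Proof:** Put $\delta=1/(n\ln n)$ and $\ell^\theta_e=F(\ell_e/\theta)$, where

$$F(w)=\min\Big\{1,\frac{\max\{w-\delta,0\}}{1-n\delta}\Big\}.$$

A path has fewer than $n$ arcs. If its ℓ-length is at least θ, then either some arc has $\ell_e^\theta=1$, or the path has $\ell^\theta$-length at least $(1-n\delta)/(1-n\delta)=1$. This is (a).

The derivative $F'$ vanishes outside $[\delta,1]$ and is at most $1/(1-n\delta)$. Hence

$$\int_0^\infty\ell_e^\theta\,d\theta=\ell_e\int_0^\infty\frac{F(w)}{w^2}\,dw=\ell_e\int_0^\infty\frac{F'(w)}{w}\,dw\le\ell_e\,\frac{\ln n+\ln\ln n}{1-1/\ln n}.$$

This is (b) with $\beta=\ln n+\ln\ln n+O(1)$.

For the lower bound, repeat the proof of theorem 3.4 on a directed cycle with $q=n-1$. It gives $\kappa\ge H_{n-1}>\ln n$. ■

We do not know whether the $\ln\ln n$ term is necessary.

## 4 Approximate Majorization and Cuts

We return to undirected networks and compare our flow with a stronger benchmark. Let $C_j$ be the least capacity of an edge set whose removal separates at least $j$ commodities, with $C_0=0$. Let $\check C_0,\dots,\check C_k$ be the largest convex sequence lying below $C_0,\dots,C_k$. Its two extremes are familiar: $\check C_1=\min_{j\ge1}C_j/j$ is the value of the sparsest cut with unit demands, and $\check C_k=C_k$ is the minimum multicut.

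A vector $y\ge0$ satisfies the *cut condition* if, for every node set, the total of $y_i$ over the commodities it separates is at most the capacity of its boundary. All feasible vectors satisfy this condition.

Such a vector obeys the bounds $\check C_j$. Indeed, if removing $F$ separates the commodities in $A$, then summing the cut condition over the resulting components gives $y(A)\le c(F)$. Thus $P_j(y)\le C_j$ for all $j$, and convexity gives

$$P_j(y)\le\check C_j. \tag{3}$$

**Theorem 4.1** *Every undirected instance with source number τ has a feasible vector $x$ such that $2H_\tau P_j(x)\ge\check C_j$ for all $j$. Consequently, $U(x)\ge U(y)/(2H_\tau)$ for every canonical $U$ and every $y$ satisfying the cut condition.*

**Proof:** We verify (1) for $T=\check C$. Fix π, let ℓ attain (2), and let $S$ be a set of τ nodes containing every $s_i$.

Order $S$ uniformly at random. For $\theta>0$, assign each node to the first $z\in S$ at distance less than $\theta/2$ from it. The unassigned nodes form one further part. Let $F_\theta$ be the set of edges joining different parts.

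If $i\in A_\theta$, then $s_i$ is assigned to some $z$, and $t_i$ cannot be assigned to the same $z$ because $d(s_i,t_i)\ge\theta$. So $F_\theta$ separates all of $A_\theta$, and

$$\check C_{|A_\theta|}\le C_{|A_\theta|}\le c(F_\theta).$$

Fix an edge $e=vw$, and rank the nodes $z\in S$ by increasing $a_z=\min\{d(z,v),d(z,w)\}$. The edge lies in $F_\theta$ precisely when the first ball, in the random order, to contain an end of $e$ contains only one end. For this ball to be centred at the node $z$ of rank $j$, two things are necessary:

- $a_z<\theta/2\le a_z+\ell_e$, which confines θ to an interval of length $2\ell_e$;
- $z$ precedes the $j-1$ nodes of smaller rank, which has probability $1/j$.

Therefore $\int_0^\infty\Pr[e\in F_\theta]\,d\theta\le2H_\tau\ell_e$, and

$$\mathbf E\int_0^\infty c(F_\theta)\,d\theta\le2H_\tau\sum_ec_e\ell_e. \tag{4}$$

The right side equals $2H_\tau h(\pi)$, so lemma 2.1 supplies $x$. By (3), $x$ is $2H_\tau$-fair among all vectors satisfying the cut condition. The claim about $U$ follows from [10, Theorem 2.2]. ■

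Applying a flow-cut gap theorem and theorem 3.3 one after the other would give only $O(\log^2\tau)$. Since $P_j^*\le\check C_j$, theorem 3.4 shows that the factor $2H_\tau$ cannot be lowered to $\ln\tau-1$.

The targets $\check C_j$ include the minimum multicut, so we cannot expect to compute them and pass them to a linear program. They can nevertheless be met efficiently.

**Theorem 4.2** *Suppose we are given an undirected instance with integer capacities, a set of τ nodes meeting every commodity, and $0<\epsilon\le1$. A feasible $x$ with $2(1+\epsilon)H_\tau P_j(x)\ge\check C_j$ for all $j$ can be found deterministically, in time polynomial in the input size and $1/\epsilon$.*

The proof is in appendix A.

## References

[1] Y. Aumann and Y. Rabani. An O(log k) approximate min-cut max-flow theorem and approximation algorithm. *SIAM J. Comput.*, 27, 1998.

[2] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *IEEE Symposium on Foundations of Computer Science*, 1996.

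[3] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 34, 2004.

[4] S. Cho and A. Goel. Pricing for fairness: distributed resource allocation for multiple objectives. *ACM Symposium on Theory of Computing*, 2006.

[5] B. Dutta and D. Ray. A concept of egalitarianism under participation constraints. *Econometrica*, 57, 1989.

[6] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[7] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69, 2004.

[8] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 5, 1980.

[9] N. Garg, V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 25, 1996.

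[10] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. Technical Report CMU-CS-02-203, 2002. Journal version in *Algorithmica*, 44, 2006. Numbering follows the report.

[11] A. Goel, A. Meyerson, and S. Plotkin. Combining fairness with throughput: Online routing with multiple objectives. *ACM Symposium on Theory of Computing*, 2000.

[12] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38, 1985.

[13] O. Günlük. A new min-cut max-flow ratio for multicommodity flows. *SIAM J. Discrete Math.*, 21, 2007.

[14] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 35, 2006.

[15] S. Jäger, A. Lindermayr, and B. Zondervan. Single-machine guarantees on unrelated machines and beyond: Proportional fairness for nonclairvoyant polytope scheduling. arXiv:2610.32545, 2026.

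[16] J. Kleinberg, Y. Rabani, and E. Tardos. Fairness in routing and load balancing. *IEEE Symposium on Foundations of Computer Science*, 1999.

[17] A. Kumar and J. Kleinberg. Fairness measures for resource allocation. *IEEE Symposium on Foundations of Computer Science*, 2000.

[18] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46, 1999.

[19] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15, 1995.

[20] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[21] N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Math. Programming*, 7, 1974.

[22] M. Saks, A. Samorodnitsky, and L. Zosin. A lower bound on the integrality gap for minimum multicut in directed networks. *Combinatorica*, 24, 2004.

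[23] M. H. H. Schoot Uiterkamp. A characterization of simultaneous optimization, majorization, and (bi)submodular polyhedra. arXiv:2201.06596, 2022.

[24] A. Tamir. Least majorized elements and generalized polymatroids. *Math. Oper. Res.*, 20, 1995.

## A Proof of theorem 4.2

We maintain integers $B_j\ge C_j$, starting from $B_0=0$ and $B_j=c(E)$ for $j\ge1$, where $c(E)$ is the total capacity. Each round either finds the flow or lowers one of these bounds.

**Testing the current targets.** Let $T$ be the largest convex sequence below $B$, so that $T\ge\check C$. Put $v_0=0$ and $v_j=T_j-T_{j-1}$. Summation by parts gives

$$\int_0^\infty T_{|A_\theta|}\,d\theta=\sum_{j=1}^k(v_j-v_{j-1})\,P_{k-j+1}(\pi),$$

and all the coefficients are non-negative. Maximize this expression over $\pi,\ell\ge0$, subject to $\sum_ec_e\ell_e\le1$ and $\pi_i\le d(s_i,t_i)$ for all $i$. This is a linear program of polynomial size: distances are expressed by node potentials, and prefix sums as in [10, Lemma 3.1]. Let α be its value.

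By (2) and homogeneity, (1) holds for this α. Lemma 2.1 shows that some feasible $x$ has $\alpha P_j(x)\ge T_j$ for all $j$, and the linear program of [10, section 3.1] with targets $T_j$ finds one. If $\alpha\le2(1+\epsilon)H_\tau$, we output $x$.

**Lowering a bound.** Otherwise, apply the partition from theorem 4.1 to the optimal π and ℓ. By (4), some order of $S$ has $\int_0^\infty c(F_\theta)\,d\theta\le2H_\tau$.

We find such an order by the method of conditional expectations. Given an initial part of the order, the status of an edge at scale θ is decided if one of the chosen balls contains an end of it. If not, consider the remaining balls that contain an end of the edge. The edge is cut with probability equal to the fraction of these that contain exactly one end, or zero if there are none. These probabilities are step functions of θ with polynomially many steps, so the conditional expectations can be computed exactly.

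For this order,

$$(1+\epsilon)\int_0^\infty c(F_\theta)\,d\theta<\alpha=\int_0^\infty T_{|A_\theta|}\,d\theta .$$

Scanning the polynomially many steps, we find a θ such that $j=|A_\theta|$ satisfies $(1+\epsilon)c(F_\theta)<T_j\le B_j$. Since $F_\theta$ separates at least $j$ commodities, we may replace $B_j$ by $c(F_\theta)$.

**Termination.** For $j\ge1$ we always have $B_j\ge C_j\ge1$, and each replacement divides some $B_j$ by more than $1+\epsilon$. Hence there are at most $1+k\log_{1+\epsilon}c(E)$ rounds. ■
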